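# Maxima of Convex Functions on Compact Convex Sets: How Far the Ernst–Théra Criterion Extends

Claude

*Autonomous unpublished manuscript*

Ernst and Théra showed that, for a lower semi-continuous convex function on a reflexive Banach space, sequential weak continuity on the domain characterizes the existence of a maximum on all nonempty bounded closed convex subsets of the domain. We prove that the corresponding criterion for compact convex sets holds in a Hausdorff locally convex space exactly when all these sets are sequentially compact, by constructing a counterexample in every other space. Our main result is a substitute valid in all Hausdorff locally convex spaces: a proper lower semi-continuous convex function whose domain has nonempty intrinsic core attains its supremum on every nonempty compact convex subset of its domain if and only if its restriction to each such set is continuous. Examples in the dual of $\ell_\infty$ show that lower semi-continuity cannot be omitted, and that the intrinsic core cannot be replaced by the quasi-relative interior.

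Keywords: Maximum of a convex function, weak\* compactness, intrinsic core, Josefson–Nissenzweig theorem

## 1. Introduction and notation

The Weierstrass theorem provides a maximum for upper semi-continuous functions, whereas the functions of convex analysis are as a rule lower semi-continuous (*lsc*). One may therefore ask how much continuity a convex function must have if its maximization problems are all to be solvable.

To be precise, let $E$ be a real Hausdorff locally convex space with dual $E^*$. Let $\Gamma(E)$ be the set of proper lsc convex functions $\Phi:E\to\mathbb R\cup\{+\infty\}$, and write $\operatorname{Dom}\Phi=\{\Phi<+\infty\}$. We compare three conditions:

- **(C)** the restriction of $\Phi$ to every compact convex subset of $\operatorname{Dom}\Phi$ is continuous;
- **(M)** $\Phi$ attains its supremum on every nonempty compact convex subset of $\operatorname{Dom}\Phi$;
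- **(S)** the restriction of $\Phi$ to every compact convex subset of $\operatorname{Dom}\Phi$ is sequentially continuous.

The theorem of Ernst and Théra [6, Proposition 2.1] amounts to the equivalence of (M) and (S) when $E$ is a reflexive Banach space with its weak topology. Sufficiency of (S) comes from the Eberlein–Šmulian theorem. For necessity, they take a weakly convergent sequence along which $\Phi$ jumps and turn it into a convex set without a maximizer. For existence conditions in locally convex spaces they refer to Haberl [8].

For weak\* topologies, the closest result known to us is due to Martín and Rao [11, Corollary 2]: every infinite-dimensional dual Banach space contains a weak\* compact convex set with no element of largest norm. In other words, dual norms fail (M). Their construction also starts from a convergent sequence, supplied by the Josefson–Nissenzweig theorem.

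Neither construction applies to a function which satisfies (S) but not (C). The aim of this note is to decide what happens for such functions. We obtain three results.

1. If $\Phi\in\Gamma(E)$ and $\operatorname{Dom}\Phi$ has nonempty intrinsic core, then (M) is equivalent to (C) (Proposition 2.1). Thus a discontinuity on a compact convex subset of the domain produces an unsolvable maximization problem even when no convergent sequence detects it. In particular, the Martín–Rao theorem extends from dual norms to all finite weak\* lsc convex functions that are not weak\* continuous on bounded sets.
2. The equivalence of (M) and (S) holds for all $\Phi\in\Gamma(E)$ if and only if every compact convex subset of $E$ is sequentially compact (Proposition 3.1). So the Ernst–Théra criterion extends exactly as far as this consequence of the Eberlein–Šmulian theorem does.
3. The first result fails for a function which is affine on a separable compact convex domain with nonempty quasi-relative interior. Without lower semi-continuity, it fails even for an everywhere defined linear functional (Proposition 3.3).

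We use the following notation. The set $\mathbb N$ consists of the positive integers, $\operatorname{co}$ and $\overline{\operatorname{co}}$ denote the convex and closed convex hulls, and $\mathbb B_X$ is the closed unit ball of a Banach space $X$. A set $W$ is *symmetric* if it is nonempty and $W=-W$. A point $x_0$ of a convex set $D$ lies in the *intrinsic core* of $D$ if for every $x\in D$ there is $\varepsilon>0$ with $x_0-\varepsilon(x-x_0)\in D$. It lies in the *quasi-relative interior* of $D$ (see [2]) if every $f\in E^*$ which is maximized over $D$ at $x_0$ is constant on $D$. The first set is contained in the second.

Every $\Phi\in\Gamma(E)$ is the supremum of its continuous affine minorants, and is continuous on each segment contained in its domain. Every Radon probability measure on a compact convex set has a barycenter in that set. If $H$ is compact, each point of $\overline{\operatorname{co}}(H)$ is the barycenter of a Radon probability measure on $H$ (see [12, Section 1]).

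## 2. The main result

**Proposition 2.1.** *Let $E$ be a Hausdorff locally convex space, and let $\Phi\in\Gamma(E)$ have a domain with nonempty intrinsic core. Then $\Phi$ satisfies* (M) *if and only if it satisfies* (C).

Clearly (C) implies (M). We shall derive the converse from a statement about a single compact set.

**Proposition 2.2.** *Let $\Phi\in\Gamma(E)$ satisfy* (M), *and let $K\subset\operatorname{Dom}\Phi$ be nonempty, compact and convex. Suppose that*
$$b-\varepsilon K\subset\operatorname{Dom}\Phi\quad\text{for some } b\in E,\ \varepsilon>0.\tag{1}$$
*Then $\Phi|_K$ is continuous. In particular, this holds whenever $K$ has a center of symmetry.*

We begin with an observation. Let $D\subset\operatorname{Dom}\Phi$ be convex. If $x,y\in D$ and $\Phi(y)<s\le\Phi(x)$, then $\Phi$ takes the value $s$ on $[y,x]$. Since $\Phi$ is lsc and $E$ is locally convex, a discontinuity of $\Phi|_D$ at $y$ therefore implies that
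$$y\in\overline{\{x\in D:\Phi(x)=s\}}\quad\text{for some } s>\Phi(y).\tag{2}$$

Likewise, if $\Phi|_D$ is not sequentially continuous at $y$, then $y$ is the limit of a sequence in such a level set. The closed convex hull of this sequence is bounded and lies in $\{\Phi\le s\}$. Hence, when the bounded closed convex subsets of $E$ are compact, (S) is the same as sequential continuity on the whole domain, which is the formulation in [6].

The proof of Proposition 2.2 requires three lemmas. The first combines the approach to a level from below, used in [6], with the barycenter argument of [11, Theorem 1]. A similar property of compactness-preserving maps appears in [7, Lemma 1.3].

**Lemma 2.3.** *Let $\Phi\in\Gamma(E)$ satisfy* (M), *and let $K\subset\operatorname{Dom}\Phi$ be compact and convex. Every sequence $(x_n)\subset K$ with $\Phi(x_n)=s$ for all $n$ has a cluster point $z$ with $\Phi(z)=s$. In particular,* (M) *implies* (S).

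**Proof.** The set $L$ of cluster points of $(x_n)$ is nonempty, and $\Phi\le s$ on $L$. Suppose that $\Phi<s$ on $L$, and fix $y\in L$. By convexity and continuity on segments, we can choose $0<t_n\le1/n$ so that the points $p_n=(1-t_n)x_n+t_ny$ satisfy
$$s-\frac1n<\Phi(p_n)<s.$$
As $p_n-x_n\to0$, the set of cluster points of $(p_n)$ is again $L$. Thus $H=L\cup\{p_n:n\in\mathbb N\}$ is compact, and $\Phi<s$ on $H$.

Let $x\in\overline{\operatorname{co}}(H)$ be the barycenter of a Radon probability measure $\mu$ on $H$. Integrating the continuous affine minorants of $\Phi$ gives
$$\Phi(x)\le\int_H\Phi\,d\mu<s.$$
So the supremum of $\Phi$ on the compact convex set $\overline{\operatorname{co}}(H)\subset K$ equals $s$ and is not attained, contrary to (M). The last assertion follows from the sequential form of (2). □

The second lemma is a quantitative statement of Josefson–Nissenzweig type for a seminorm. Its proof adapts the Hagler–Johnson proof of that theorem ([9], see also [4, Chapter XII]) and uses James's blocking argument [10]. The last step is a form of the known fact that an $\ell_1$-sequence is never a limited set (see [3]).

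We need Rosenthal's dichotomy [13]. Let $(P_n,Q_n)$ be a sequence of pairs of subsets of a set, with $P_n\cap Q_n=\emptyset$. Then it has a subsequence of one of two kinds:

- *convergent*: no point belongs both to infinitely many $P_n$ and to infinitely many $Q_n$;
- *independent*: $\bigcap_{n\in F}P_n\cap\bigcap_{n\in G}Q_n\ne\emptyset$ for all disjoint finite sets of indices $F,G$.

**Lemma 2.4.** *Let $W\subset E$ be compact, convex and symmetric, and let $A\subset E^*$ be symmetric. Assume that $q(u)=\sup_{a\in A}\langle a,u\rangle$ is bounded on $W$, and that*
$$\sup_{a\in A}\ \limsup_{n\to\infty}\,\langle a,w_n\rangle=r\quad\text{whenever }(w_n)\subset W\text{ and } q(w_n)\to r>1.\tag{3}$$
*Then $q\le12$ on a neighborhood of $0$ relative to $W$.*

**Proof.** The function $q$ is lsc, and it is a seminorm on the span of $W$. Let $R=\sup_Wq$.

It suffices to cover $W$ by finitely many of the closed sets $\{u\in W:q(u-v)\le6\}$, $v\in W$. Indeed, after removing from $W$ the members of such a cover which do not contain $0$, we are left with a relative neighborhood of $0$ on which $q\le12$.

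Suppose that there is no finite cover. Then there is a sequence $(u_n)\subset W$ with $q(u_m-u_n)>6$ for $m\ne n$. We reach a contradiction in three steps.

*Step 1: a lower $\ell_1$-estimate.* Consider any subsequence $(u_{n_k})$. The points $(u_{n_{2k}}-u_{n_{2k+1}})/2$ lie in $W$, and $q\ge3$ at each of them. Applying (3) to a subsequence of these points along which $q$ converges, we find $a\in A$ with
$$\limsup_k\,\langle a,u_{n_k}\rangle-\liminf_k\,\langle a,u_{n_k}\rangle>5.$$
Hence, for some integer $j\in[-R,R]$, the functional $a$ belongs to infinitely many $P^j_{n_k}$ and to infinitely many $Q^j_{n_k}$, where
$$P_n^j=\{a\in A:\langle a,u_n\rangle>j+4\},\qquad Q_n^j=\{a\in A:\langle a,u_n\rangle<j\}.$$

Apply Rosenthal's dichotomy successively for these finitely many values of $j$. By the above, the outcome cannot be a convergent subsequence every time. We may thus assume that $(P_n^j,Q_n^j)_n$ is independent for one $j$.

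Let $(\alpha_n)$ be a finitely supported real sequence. Choose $a\in A$ lying in $P_n^j$ when $\alpha_n>0$ and in $Q_n^j$ when $\alpha_n<0$, and choose $a'\in A$ with the opposite prescription. Then $\langle a-a',\sum\alpha_nu_n\rangle\ge4\sum|\alpha_n|$, so
$$q\Big(\sum\alpha_nu_n\Big)\ge2\sum|\alpha_n|.\tag{4}$$

*Step 2: functionals with independent signs.* Let $S_l\subset W$ be the set of finite sums $\sum_{n\ge l}\alpha_nu_n$ with $\sum|\alpha_n|=1$, and put $\rho_l=\inf_{S_l}q$. The sequence $(\rho_l)$ is nondecreasing, and by (4) its limit $\rho$ lies in $[2,R]$. Choose $v_l\in S_l$, with pairwise disjoint supports, so that $q(v_l)\to\rho$.

We construct $a_1,a_2,\ldots\in A$ such that, for every $k$ and every $\sigma\in\{-1,1\}^k$, the set
$$N_\sigma=\{n\in\mathbb N:\ \sigma_i\langle a_i,v_n\rangle\ge3/2\ \text{ for } i=1,\dots,k\}\tag{5}$$
is infinite. For $k=0$ there is nothing to prove.

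Suppose $a_1,\dots,a_k$ are chosen, and put $m=2^{k+1}$. For each $l$, select $m$ distinct indices
$$n(l,\sigma,\theta)\in N_\sigma,\qquad n(l,\sigma,\theta)\ge l\qquad(\sigma\in\{-1,1\}^k,\ \theta=\pm1),$$
and set
$$w_l=\frac1m\sum_{\sigma,\theta}\theta\,v_{n(l,\sigma,\theta)}.$$
The supports being disjoint, $w_l\in S_l$. Thus $\rho_l\le q(w_l)\le\sup_{n\ge l}q(v_n)$, and $q(w_l)\to\rho$.

By (3) there is $a_{k+1}\in A$ with $\langle a_{k+1},w_l\rangle>\rho-\frac1{4m}$ for infinitely many $l$. For large such $l$, the $m$ numbers $\theta\langle a_{k+1},v_{n(l,\sigma,\theta)}\rangle$ are at most $\rho+\frac1{4m}$, while their sum exceeds $m\rho-\frac14$. Each of them therefore exceeds $\rho-\frac12\ge\frac32$. This completes the induction.

*Step 3: a weakly null sequence.* Consider the compact set
$$H=\{u\in W:|\langle a_k,u\rangle|\ge3/2\ \text{ for all }k\}$$
and the continuous functions $r_k(u)=\operatorname{sign}\langle a_k,u\rangle$ on $H$. Since the sets (5) are nonempty and $W$ is compact, the map $(r_k)_k:H\to\{-1,1\}^{\mathbb N}$ is onto. By the Hahn–Banach and Riesz theorems, there is a Radon probability measure $\mu$ on $H$ whose image under this map is the uniform product measure. Then $(r_k)$ is orthonormal in $L^2(\mu)$.

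Let $z_k\in W$ be the barycenter of the image of $\mu$ under the continuous map $u\mapsto r_k(u)u\in W$. Bessel's inequality gives
$$\langle f,z_k\rangle=\int_Hr_k(u)\langle f,u\rangle\,d\mu(u)\longrightarrow0\qquad\forall f\in E^*.$$
On the other hand,
$$q(z_k)\ge\langle a_k,z_k\rangle=\int_H|\langle a_k,u\rangle|\,d\mu(u)\ge\frac32.$$
A subsequence of $(z_k)$ along which $q$ converges contradicts (3). □

**Lemma 2.5.** *Let $\Phi\in\Gamma(E)$ satisfy* (M). *Let $W$ be compact, convex and symmetric, and suppose that $x+W\subset\operatorname{Dom}\Phi$. Then the restriction of $\Phi$ to $x+\frac1{12}W$ is continuous at $x$.*

**Proof.** We may assume that $x=0$ and $\Phi(0)=0$. Fix $\eta>0$, put $D=\{\Phi\le\eta\}$, and let $g$ be the Minkowski gauge of $D$. By the bipolar theorem, $D=\{g\le1\}$ and
$$g(u)=\sup_{a\in D^\circ}\langle a,u\rangle,\qquad\text{where } D^\circ=\{a\in E^*:a\le1\text{ on }D\}.$$
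Take $A=D^\circ\cup(-D^\circ)$, so that $q(u)=\max\{g(u),g(-u)\}$. By (M), $\Phi\le R\eta$ on $W$ for some $R\ge1$. Convexity gives $W/R\subset D$, so $q\le R$ on $W$.

We check (3). Let $(w_n)\subset W$ and $q(w_n)\to r>1$. Only the inequality $\ge$ needs proof. After passing to a subsequence and, if necessary, changing all signs, we have $g(w_n)=q(w_n)>1$ for every $n$. Put $y_n=w_n/g(w_n)\in W$. The function $\Phi$ is continuous on $[0,w_n]$, is at most $\eta$ at $y_n$, and exceeds $\eta$ on $(y_n,w_n]$. Hence $\Phi(y_n)=\eta$.

By Lemma 2.3, $(y_n)$ has a cluster point $z$ with $\Phi(z)=\eta$. Since $\Phi\le t\eta$ on $tD$ for $0<t<1$, we have $g(z)\ge1$. For each $a\in D^\circ$, the number $r\langle a,z\rangle$ is a cluster value of $(\langle a,w_n\rangle)$. Consequently
$$\sup_{a\in A}\limsup_n\,\langle a,w_n\rangle\ge r\,g(z)\ge r,$$
which proves (3).

Lemma 2.4 now provides a relative neighborhood $V$ of $0$ in $W$ such that $\frac1{12}V\subset D$. As $\eta$ is arbitrary and $\Phi$ is lsc, the conclusion follows. □

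Continuity on small sets does not by itself give continuity on large ones, as $\max\{0,\|x\|-1\}$ shows at the origin of a Hilbert space with its weak topology. We use Lemma 2.3 twice more to pass to all of $K$.

**Proof of Proposition 2.2.** Put $W=K-K$, $c=b/(1+\varepsilon)$ and $\delta=\varepsilon/(1+\varepsilon)$. By (1),
$$c+\delta W=(1-\delta)(b-\varepsilon K)+\delta K\subset\operatorname{Dom}\Phi.$$
Fix $0<t<1$, and set $K_t=(1-t)c+tK$ and $\lambda=(1-t)\delta/12$. Then $K_t+12\lambda W\subset\operatorname{Dom}\Phi$, so Lemma 2.5 shows that
$$\Phi|_{x+\lambda W}\ \text{ is continuous at } x\qquad\forall x\in K_t.\tag{6}$$

We first prove that $\Phi|_{K_t}$ is continuous. Otherwise, by (2), there are $y\in K_t$ and $s>\Phi(y)$ such that $y$ lies in the closure of $L=\{x\in K_t:\Phi(x)=s\}$. Choose $s'$ with
$$(1-\lambda)s+\lambda\Phi(y)<s'<s.$$
For $x\in L$, the point $x'=(1-\lambda)x+\lambda y$ lies in $K_t$ and satisfies $\Phi(x')<s'$. Moreover,
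$$(1-\lambda)x+\lambda v=x'+\lambda(v-y)\in x'+\lambda W\qquad\forall v\in K_t.$$
By (6) at $x'$, we have $\Phi((1-\lambda)x+\lambda v)\le s'$ for all $v$ in some relative neighborhood of $y$ in $K_t$. We can therefore choose $x_1,x_2,\ldots\in L$ inductively so that
$$\Phi\big((1-\lambda)x_m+\lambda x_n\big)\le s'\qquad\forall m<n.\tag{7}$$

Let $z$ be any cluster point of $(x_n)$. The set $\{\Phi\le s'\}$ is closed, so by (7) it contains $(1-\lambda)x_m+\lambda z$ for every $m$. It then contains $z$, which is a cluster point of this last sequence. Thus $\Phi(z)<s$ for every cluster point $z$, contradicting Lemma 2.3.

It follows that the functions
$$\Phi_j(x)=\Phi\Big(\frac{c+jx}{j+1}\Big),\qquad j\in\mathbb N,$$
are continuous on $K$. They converge pointwise to $\Phi$ on $K$, by continuity on the segments $[c,x]$.

Suppose that $\Phi|_K$ is discontinuous at $y$. By (2), there are $s>\Phi(y)$ and points $x_n\in K$ such that
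$$\Phi(x_n)=s,\qquad|\Phi_j(x_n)-\Phi_j(y)|\le\frac1n\quad\forall j\le n.$$
Every cluster point $z$ of $(x_n)$ satisfies $\Phi_j(z)=\Phi_j(y)$ for all $j$, and hence $\Phi(z)=\Phi(y)<s$. This again contradicts Lemma 2.3. □

**Proof of Proposition 2.1.** Assume that $0$ lies in the intrinsic core of $\operatorname{Dom}\Phi$. It suffices to show that every nonempty compact convex $K\subset\operatorname{Dom}\Phi$ satisfies (1) with $b=0$.

If not, there are $x_n\in K$ with $-4^{-n}x_n\notin\operatorname{Dom}\Phi$. Convex series in a compact convex set converge in that set. Thus $x=\sum_n2^{-n}x_n\in K$, and for each $n$ we can write $x=2^{-n}x_n+(1-2^{-n})y_n$ with $y_n\in K$. Choose $\varepsilon>0$ with $-\varepsilon x\in\operatorname{Dom}\Phi$. The point
$$-\frac{\varepsilon2^{-n}}{1+\varepsilon}\,x_n=\frac1{1+\varepsilon}(-\varepsilon x)+\frac{\varepsilon(1-2^{-n})}{1+\varepsilon}\,y_n$$
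is a convex combination of $-\varepsilon x$, $y_n$ and $0$, so it lies in $\operatorname{Dom}\Phi$. For large $n$, the segment joining it to $0$ contains $-4^{-n}x_n$, a contradiction. □

For the applications, recall a consequence of the Arzelà–Ascoli theorem. If $A$ is a nonempty bounded subset of a Banach space $X$, the weak\* lsc seminorm $q_A(u)=\sup_{a\in A}|\langle u,a\rangle|$ on $X^*$ is weak\* continuous on bounded sets if and only if $A$ is relatively norm compact.

**Corollary 2.6.** *Let $X$ and $Y$ be real Banach spaces.*

(a) *A weak\* lsc convex function $\Phi:X^*\to\mathbb R$ attains its supremum on every nonempty weak\* compact convex set if and only if it is weak\* continuous on bounded sets.*

(b) *A bounded linear operator $T:Y\to X$ is compact if and only if $T^*$ attains its norm for every equivalent norm on $X$.*

**Proof.** Part (a) is a case of Proposition 2.1. For (b), take $\Phi(u)=\|T^*u\|=q_{T(\mathbb B_Y)}(u)$. If $T$ is compact, $\Phi$ attains its supremum on every dual ball.

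If $T$ is not compact, (a) gives a weak\* compact convex set $C$ on which the supremum $s>0$ of $\Phi$ is not attained. Choose $\varepsilon>0$ with $\varepsilon\|T\|<s$. The set $\operatorname{co}(C\cup(-C)\cup\varepsilon\mathbb B_{X^*})$ is weak\* compact, so it is the dual ball of an equivalent norm on $X$. On this ball $\Phi<s$, while its supremum is $s$. □

## 3. The counterexamples

We first determine the spaces in which the sequential criterion remains true.

**Proposition 3.1.** *Conditions* (M) *and* (S) *are equivalent for all $\Phi\in\Gamma(E)$ if and only if every compact convex subset of $E$ is sequentially compact.*

*More precisely, let $W$ be a compact convex symmetric set which is not sequentially compact. Then there is an even $\Phi\in\Gamma(E)$, with compact domain $D\supset W$, which is sequentially continuous on $D$ and satisfies $0\le\Phi<1=\sup_D\Phi$ there.*

**Proof.** By Lemma 2.3, (M) always implies (S). If compact convex sets are sequentially compact, the converse follows by taking a convergent maximizing sequence. If a compact convex set $K$ is not sequentially compact, neither is $K-K$. So it remains to prove the second assertion.

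Let $(x_n)\subset W$ have no convergent subsequence. The space $E$ is infinite-dimensional, so there is a continuous linear surjection $\pi$ from $E$ onto the Euclidean plane with $|\pi|\le1/2$ on $W$. Let $J$ be a linear right inverse of $\pi$, and put
$$\omega_n=\Big(\cos\frac1n,\ \sin\frac1n\Big),\qquad y_n=x_n+J(\omega_n-\pi x_n).$$
Then $\pi y_n=\omega_n$. The differences $y_n-x_n$ lie in the two-dimensional compact convex set $B=J(\{|\xi|\le2\})$, so $(y_n)$ has no convergent subsequence either.

Define
$$D=\overline{\operatorname{co}}\big(W\cup\{\pm y_m:m\in\mathbb N\}\big)\subset W+B,$$
and let $D_n$ be the same closed convex hull with the single point $y_n$ omitted. These sets are compact, and $D=\operatorname{co}(D_n\cup\{y_n\})$.

Set $f_n(x)=\omega_n\cdot\pi x$ and $\gamma_n=1-\cos\frac1{n(n+1)}$. Then $f_n(y_n)=1$, $f_n\le1-\gamma_n$ on $D_n$, and $|f_n|\le1$ on $D$. The functions
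$$\varphi_n(x)=\Big(1-\frac1n\Big)\max\Big\{0,\ 1-\frac n{\gamma_n}\big(1-|f_n(x)|\big)\Big\}$$
are continuous, convex and even, and $\max_D\varphi_n=\varphi_n(y_n)=1-1/n$. Let $\Phi=\sup_n\varphi_n$ on $D$ and $\Phi=+\infty$ elsewhere. Then $\Phi\in\Gamma(E)$ and $\sup_D\Phi=1$.

If $x=(1-t)y_n+td$ with $d\in D_n$ and $t\in[0,1]$, then $f_n(x)\le1-t\gamma_n$. Thus $f_n(x)>1-\gamma_n/n$ forces $t<1/n$. By symmetry,
$$x\in D,\ \ \varphi_n(x)>0\quad\Longrightarrow\quad y_n\in\{x,-x\}+\frac2nD.\tag{8}$$

Let $Z\subset D$ consist of a convergent sequence and its limit. The set $Z\cup(-Z)$ is sequentially compact and $D$ is bounded. If infinitely many $\varphi_n$ were nonzero somewhere on $Z$, relation (8) would give a convergent subsequence of $(y_n)$. So $\Phi$ coincides on $Z$ with the maximum of finitely many $\varphi_n$. This proves that $\Phi|_D$ is sequentially continuous and, taking constant sequences, that $\Phi<1$ on $D$. □

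A subset of a Banach space $X$ is *limited* if every weak\* null sequence in $X^*$ converges uniformly on it. The space has the *Gelfand–Phillips property* if its limited sets are relatively norm compact. The *splitting number* $\mathfrak s$ is the least cardinal $\kappa$ for which $[0,1]^\kappa$ is not sequentially compact; it satisfies $\aleph_1\le\mathfrak s\le2^{\aleph_0}$ (see [1, Section 3]).

**Corollary 3.2.** *Let $X$ be a Banach space, and give $X^*$ the weak\* topology. Conditions* (M) *and* (S) *are equivalent*

(a) *for all $\Phi\in\Gamma(\mathbb R^\kappa)$ if and only if $\kappa<\mathfrak s$;*

(b) *for all $\Phi\in\Gamma(X^*)$ if and only if $\mathbb B_{X^*}$ is weak\* sequentially compact;*

(c) *for all finite-valued $\Phi\in\Gamma(X^*)$ if and only if $X$ has the Gelfand–Phillips property.*

The product space $\mathbb R^\kappa$ is reflexive and carries its weak topology. Part (a) therefore shows that the theorem of [6] does not extend to all reflexive locally convex spaces.

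**Proof.** Parts (a) and (b) follow from Proposition 3.1. For (c), suppose first that $A\subset X$ is limited but not relatively compact. Then $q_A$ satisfies (S) but not (C), so it fails (M) by Proposition 2.1.

Conversely, let $X$ have the Gelfand–Phillips property, and let a finite $\Phi\in\Gamma(X^*)$ satisfy (S). Fix $u_0\in X^*$ and $\eta>0$. Put
$$D=\{u\in X^*:\Phi(u_0+u)\le\Phi(u_0)+\eta\},$$
and let $A\subset X$ be its polar. If $(u_n)$ is weak\* null and $t>0$, then $\pm tu_n\in D$ for large $n$, so $q_A(u_n)\le1/t$ for large $n$. Thus $A$ is limited, hence relatively compact. Every bounded weak\* null net then converges uniformly on $A$, and so eventually lies in $D$ by the bipolar theorem. This gives (C), and therefore (M). □

Finally, we show that the hypotheses of Proposition 2.1 are needed. Let $E=\ell_\infty^*$ with its weak\* topology, viewed as the space of signed Radon measures on $\beta\mathbb N$. Fix a free ultrafilter $p\in\beta\mathbb N$, and put
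$$\Lambda(\mu)=\mu(\{p\}),\qquad P=\{\mu\in E:\mu\ge0,\ \|\mu\|\le1\}.$$
The model for $\Lambda$ is the familiar functional $\mu\mapsto\mu(\{\omega_1\})$ on $C([0,\omega_1])^*$ (see [5]). Working on $\beta\mathbb N$ gives a separable domain with nonempty quasi-relative interior, at the cost of a sliding hump argument.

**Proposition 3.3.** (a) *The linear functional $\Lambda$ attains its supremum and its infimum on every nonempty weak\* compact subset of $\ell_\infty^*$, but it fails* (C).

(b) *Let $\Phi=-\Lambda$ on $P$ and $\Phi=+\infty$ elsewhere. Then $\Phi\in\Gamma(E)$ satisfies* (M), *and its domain is weak\* compact, weak\* separable and has nonempty quasi-relative interior in $E$. Nevertheless, $\Phi|_P$ is discontinuous on a dense subset of $P$, which meets the quasi-relative interior.*

**Proof.** For $U\subset\mathbb N$, write $\mu(U)$ for the measure of the closure of $U$ in $\beta\mathbb N$. By regularity,
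$$\Lambda(\mu)=\inf_{U\in p}\mu(U)\qquad\forall\mu\ge0.\tag{9}$$

Let $C$ be nonempty and weak\* compact, hence bounded. Let $s$ be the supremum or the infimum of $\Lambda$ on $C$, and choose $\mu_n\in C$ with $\Lambda(\mu_n)\to s$. Put $\nu_n=\mu_n-\Lambda(\mu_n)\delta_p$ and $\lambda_n=|\nu_n|$, so that $\lambda_n(\{p\})=0$.

We claim that for every infinite $N\subset\mathbb N$ and every $\varepsilon>0$ there is $V\in p$ such that
$$\lambda_n(V)\le2\varepsilon\quad\text{for infinitely many } n\in N.\tag{10}$$
By (9), there is a decreasing sequence $(U_n)$ in $p$ with $\lambda_n(U_n)\le\varepsilon$. After shrinking $N$, we may assume that $\beta_j=\lim_{n\in N}\lambda_n(U_j)$ exists for all $j$. The sequence $(\beta_j)$ is nonincreasing and nonnegative, so there is $n_1$ with $\beta_{n_1}-\beta_j<\varepsilon$ for all $j\ge n_1$. Choose inductively $n_{k+1}\in N$, $n_{k+1}>n_k$, so that
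$$\lambda_{n_{k+1}}(U_{n_1}\setminus U_{n_k})<\varepsilon.$$
The sets $G_k=U_{n_k}\setminus U_{n_{k+1}}$ are pairwise disjoint, and
$$\lambda_{n_{k+1}}(U_{n_1}\setminus G_k)=\lambda_{n_{k+1}}(U_{n_1}\setminus U_{n_k})+\lambda_{n_{k+1}}(U_{n_{k+1}})\le2\varepsilon.$$
At least one of the disjoint sets $\bigcup_kG_{2k}$ and $\bigcup_kG_{2k-1}$ does not belong to $p$. Removing it from $U_{n_1}$ leaves a set $V\in p$ which satisfies (10).

Repeated use of (10) and diagonalization give a subsequence and sets $V_i\in p$ such that, for each $i$, we have $|\nu_n|(V_i)\le1/i$ eventually along the subsequence. Let $\nu$ be a weak\* cluster point of this subsequence of $(\nu_n)$. The map
$$\mu\longmapsto|\mu|(V_i)=\sup\{\langle\mu,f\rangle:f\in\ell_\infty,\ |f|\le\mathbf 1_{V_i}\}$$
is weak\* lsc. Hence $|\nu|(V_i)\le1/i$ for all $i$, and $\Lambda(\nu)=0$. The measure $\nu+s\delta_p$ is a cluster point of $(\mu_n)$, so it lies in $C$, and $\Lambda$ takes the value $s$ there. This proves the attainment assertions in (a) and (b).

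By (9), $\Lambda|_P$ is upper semi-continuous, so $\Phi\in\Gamma(E)$. By the Hahn–Banach theorem, the set $\operatorname{co}(\{0\}\cup\{\delta_n:n\in\mathbb N\})$ is dense in $P$. Thus $P$ is separable. Since $\Lambda$ vanishes on this set, $\Lambda|_P$ is discontinuous at every $\mu\in P$ with $\Lambda(\mu)>0$. Such points are dense, as they include $(1-t)\mu+t\delta_p$ for all $\mu\in P$ and $0<t<1$. One of them is
$$\mu_0=\frac14\delta_p+\sum_{n\ge1}3^{-n}\delta_n.$$
For each $n$, we have $\mu_0\pm t\delta_n\in P$ when $t>0$ is small. Any $f\in\ell_\infty$ which is maximized over $P$ at $\mu_0$ therefore vanishes at every $n$, so $f=0$. Hence $\mu_0$ lies in the quasi-relative interior of $P$. □
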